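# Exact Validity of Conformal Risk Control under Non-Monotone Losses: A Tower-Type Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract:* Conformal risk control (CRC) keeps the expected loss below a target $\alpha$ when the loss is monotone in a tuning parameter. For non-monotone losses, $m$ grid points and $n$ i.i.d. calibration observations, Aldirawi, Li and Guo (2026) bound the excess risk by a term of order $\sqrt{\log(m)/n}$. They also observe that in the standard counterexample, whose last grid point has zero loss, the excess disappears once $n$ is large compared with $\log m$. We determine how far this observation extends.

Suppose that the loss takes finitely many values and that the last grid point is safe by a fixed margin. For each $m$ and all but finitely many $\alpha$, unadjusted CRC is then exactly valid for every distribution once $n$ exceeds a threshold $n_0(m)$. For binary losses its worst-case risk is
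$$\alpha-(1+o(1))\sqrt{\alpha(1-\alpha)\log^{(m-1)}(n)/n},$$
where the logarithm is iterated $m-1$ times. The exceptional levels are the values of certain matrix games.

The threshold $n_0(m)$, however, is at least a tower of exponentials of height $m-O(1)$, and this height is correct for almost every $\alpha$. We also find the critical grid size at every level up to an additive constant, and we extend the results to non-degenerate real-valued losses.

## 1. Introduction

Predictive systems are often tuned on held-out data so that a chosen measure of error stays below a prescribed level. Conformal risk control (Angelopoulos et al., 2024) does this with a finite-sample guarantee, provided that the loss never increases with the tuning parameter. False discovery proportions and losses with a set-size penalty do not have this property.

We use the setting of Aldirawi, Li and Guo (2026), with losses scaled to $[0,1]$. Let $\Lambda=\{\lambda_1<\dots<\lambda_m\}$, and let the loss vectors $(L_i(\lambda_j))_{j\le m}$, $i=1,\dots,n+1$, be i.i.d. with law $P$. Write
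$$R_j=\mathbb E[L_1(\lambda_j)],\qquad \hat R_j=\frac1n\sum_{i=1}^nL_i(\lambda_j).$$
Given $\alpha\in(0,1)$, call the point $j$ *feasible* if
$$\frac{n}{n+1}\hat R_j+\frac1{n+1}\le\alpha,\qquad\text{that is,}\qquad \hat R_j\le\alpha-\frac{1-\alpha}{n}.$$
CRC selects $\hat\lambda=\lambda_J$, where $J$ is the first feasible point, and $J=m$ if there is none. Its risk is $\mathbb E[L_{n+1}(\hat\lambda)]=\mathbb E[R_J]$. We say that CRC is *valid* if this risk is at most $\alpha$.

Under the condition $R_m\le\alpha$, Aldirawi et al. (2026, Theorem 1) prove that
$$\mathbb E[R_J]\le\alpha+D(m,n),\qquad D(m,n)=\sqrt{\frac{\log(2m)}{2n}}+\frac{1}{2\sqrt{2n\log(2m)}}.\tag{1.1}$$
Their Proposition 1 attains this rate with a law for which $R_m$ equals $\alpha$ exactly. In applications the last grid point is often much safer than this, since it represents abstention or a trivial prediction set. We therefore assume
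$$R_m\le\alpha-\gamma\tag{1.2}$$
for a margin $\gamma\in[0,\alpha]$. The case $\gamma=\alpha$ is that of zero terminal loss.

A margin could remove the excess in (1.1) altogether. Selecting an unsafe point typically raises the risk by order $n^{-1/2}$, whereas falling through to the last point lowers it by a constant. Indeed, for independent Bernoulli$(p)$ losses followed by a zero loss, Aldirawi et al. (2026, Section 3.1) find that CRC is valid when $n\gtrsim\log(m)/(p-\alpha)^2$. This leads to the question studied here: is there a sample size beyond which CRC is valid for *all* distributions, and how does it depend on $m$?

**Contributions.**

1. For finite-valued losses, $\gamma>0$ and $m\ge4$, we characterize the levels $\alpha$ at which such a sample size exists. At these levels the worst-case excess is eventually negative, and we find its exact asymptotics.
2. We construct a binary example showing that the required sample size is at least a tower of exponentials of height $m-O(1)$. For almost every $\alpha$ we prove a matching upper bound, allowing arbitrary dependence across the grid.
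3. We determine the critical grid size for every $\alpha$ and $\gamma$ up to an additive constant. For almost every $\alpha$, the margin reduces the effective grid size from $m$ to $m-\log^*(n\gamma^2)$.
4. We prove the corresponding results, with no exceptional levels, for real-valued losses that satisfy a variance condition.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 gives the construction and the main theorems, Section 4 treats real-valued losses, and Section 5 works out the level $\alpha=0.05$. Section 6 concludes. Lemmas and proofs follow in the supplementary material.

## 2. Related Work

CRC generalizes conformal prediction (Vovk et al., 2005) from miscoverage to monotone losses. Bai and Ramdas (2026) give a uniform improvement in the monotone case. Bates et al. (2021) and Angelopoulos et al. (2025) obtain high-probability guarantees, the latter without monotonicity.

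Angelopoulos et al. (2024) show that CRC can fail for non-monotone losses and propose monotonizing the loss or the empirical risk. Angelopoulos (2026) and Prinster et al. (2026) bound the excess risk through algorithmic stability. Wang et al. (2026) design a different selector for selective prediction.

The closest results are (1.1), its accompanying lower bound, and Proposition 2 of Angelopoulos (2026). The last assumes zero terminal loss and gives risk $\alpha+\tilde O(n^{-1/2})$ for essentially the same selector. To our knowledge, no earlier result gives distribution-free validity of unadjusted CRC for general binary losses, or the sample size this requires.

Several of our ingredients are borrowed. The block of independent unsafe Bernoulli points comes from Angelopoulos et al. (2024) and Aldirawi et al. (2026). The Cauchy–Schwarz change of measure in Lemma S3 is standard, and the latter paper uses it for a single binomial. Tower-spaced schedules and $\log^*$ thresholds occur in a different problem, best-arm identification with few rounds of adaptivity (Agarwal et al., 2017).

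## 3. Main Results

Let $T_0=1$ and $T_{i+1}=e^{T_i}$. Define $\log^*z=\min\{i\ge0:z\le T_i\}$, with $\log^*\infty=\infty$, and let $\log^{(i)}$ denote the $i$-fold logarithm. Throughout,
$$\sigma^2=\alpha(1-\alpha),\qquad h=\log^*(n\gamma^2).$$
The *slack* of point $j$ is $x_j=\sqrt n(\alpha-R_j)$, and the point is *unsafe* if $x_j<0$. Since
$$\mathbb E[R_J]-\alpha=-\mathbb E[x_J]/\sqrt n,$$
CRC is valid exactly when its expected slack is nonnegative.

### 3.1 A Staircase Counterexample

Let $n\ge12$. If $x_j\ge1$, Hoeffding's inequality gives
$$\mathbb P(j\text{ is infeasible})\le\exp\{-2(x_j-n^{-1/2})^2\}\le e^{-x_j^2}.\tag{3.1}$$
A point of slack $x$ can therefore be followed by one of slack $e^{x^2/2}$ with little effect on the expected slack.

For $0\le i\le h$, define the *staircase* $\mathsf S_i$ to consist of $h-i+1$ independent Bernoulli coordinates with slacks
$$\sqrt{T_i},\ \sqrt{T_{i+1}},\ \dots,\ \sqrt{T_{h-1}},\ \gamma\sqrt n.$$
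Thus $\mathsf S_h$ is the terminal point alone. By the definition of $h$, these slacks increase and the last is at most $\sqrt{T_h}$. A point other than the first is selected only if its predecessor is infeasible. Hence, on $\mathsf S_i$,
$$\mathbb E[x_J]\le\sqrt{T_i}+\sum_{l\ge i}e^{-T_l}\sqrt{T_{l+1}}=\sqrt{T_i}+\sum_{l\ge i}e^{-T_l/2}\le\sqrt{T_i}+1.\tag{3.2}$$
In particular, $\mathsf S_0$ uses $h$ extra points to reduce the expected slack from $\gamma\sqrt n$ to at most $2$.

Now take any block of points on which CRC has expected slack at most $K$. Place in front of it $r$ Bernoulli$(\alpha+\delta)$ coordinates, independent of each other and of the block. Each is feasible with probability
$$q=\mathbb P\{\mathrm{Bin}(n,\alpha+\delta)\le(n+1)\alpha-1\},$$
so
$$\mathbb E[R_J]-\alpha\ge\delta-(1-q)^r\left(\delta+K/\sqrt n\right).\tag{3.3}$$
For $\delta=n^{-1/2}$, the central limit theorem keeps $q$ bounded away from zero for large $n$. With the block $\mathsf S_0$, a bounded $r$ then makes (3.3) positive. Thus **$h+O_\alpha(1)$ grid points suffice to invalidate CRC**, even for binary losses with zero terminal loss.

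### 3.2 Main Result for Finite-Valued Losses

Let $A\subset[0,1]$ be a finite set containing $0$ and $1$. Define
$$\mathcal E_A(m,n)=\sup_P\ \mathbb E[R_J]-\alpha,$$
where $P$ ranges over all laws on $A^m$ that satisfy (1.2).

Dependence across the grid offers a second way to keep CRC from reaching the last point. If a convex combination of $k$ losses is constant, their empirical risks cannot all exceed their means. To describe where this can happen, define for nonempty $S\subseteq A^k$
$$\operatorname{val}(S)=\max_{Q}\min_{j\le k}\mathbb E_{Z\sim Q}[Z_j]=\min_{w}\max_{z\in S}w\cdot z.\tag{3.4}$$
Here $Q$ ranges over laws on $S$ and $w$ over probability vectors. The equality is the minimax theorem.

Let $\mathcal V_k$ be the set of all such values. It has at most $2^{|A|^k}$ elements, and $\mathcal V_1=A$. Duplicating a coordinate shows that $\mathcal V_k\subseteq\mathcal V_{k+1}$. Put
$$\eta_k=\operatorname{dist}(\alpha,\mathcal V_k),\qquad s_k=\log^*(1/\eta_k),\qquad \kappa=\min_{k\ge1}\{k+(h-s_k)_+\}.$$
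Taking $k=1$ gives $\kappa\le h+1$.

**Theorem 1 (Critical grid size).** *Let $\alpha\in(0,1)$ and $\gamma\in[0,\alpha]$.*

*(i) For every $n\ge1$, if $m\le\kappa-\log^*|A|-3$, then $\mathcal E_A(m,n)\le0$.*

*(ii) There are positive constants $c_\alpha,C_\alpha,N_\alpha$, depending only on $\alpha$, such that for $n\ge N_\alpha$ and $m\ge\kappa+C_\alpha$,*
$$\mathcal E_A(m,n)\ge c_\alpha\min\left\{1,\sqrt{\frac{\log(m-\kappa)}{n}}\right\}.$$

**Interpretation.** A group of $k$ nearly cancelling losses can replace the first $s_k$ steps of the staircase, and $\kappa$ is the size of the cheapest such combination. Part (i) says that no distribution invalidates CRC with substantially fewer points. Its proof shows that, under any invalidating law, each of the sorted slacks is at most exponential in the square of the preceding one.

Call $\alpha$ *generic* if $\sup_k(s_k-\log^*k)<\infty$. Almost every level is generic. Indeed, $\bigcup_k\mathcal V_k$ is countable, and the levels with $\eta_k<k^{-2}2^{-|A|^k}$ have measure at most $2k^{-2}$, so the Borel–Cantelli lemma applies. At a generic level,
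$$\kappa=\log^*(n\gamma^2)+O_{\alpha,A}(1).$$

### 3.3 Sharp Asymptotics of the Worst-Case Risk

For $\alpha\notin A$, let $a_-<\alpha<a_+$ be the neighbors of $\alpha$ in $A$.

**Theorem 2 (Dichotomy on a fixed grid).** *Fix $m\ge2$ and $\gamma\in(0,\alpha]$, and let $n\to\infty$.*

*(i) If $\alpha\notin\mathcal V_{m-1}$, then, with $v=(\alpha-a_-)(a_+-\alpha)$,*
$$\mathcal E_A(m,n)=-(1+o(1))\sqrt{\frac{v\,\log^{(m-1)}n}{n}}.\tag{3.5}$$

*(ii) If $\alpha\in\mathcal V_{m-1}$ and $m\ge4$, then $\sqrt n\,\mathcal E_A(m,n)$ eventually lies between two positive constants.*

Let $n_0(m)$ be the least $N$ such that $\mathcal E_A(m,n)\le0$ for all $n\ge N$, with $n_0(m)=\infty$ if there is none.

**Corollary 1 (Tower-type sample size).** *Fix $A$, $\alpha$ and $\gamma\in(0,\alpha]$. For $m\ge4$, the threshold $n_0(m)$ is finite if and only if $\alpha\notin\mathcal V_{m-1}$. At every level, $\log^*n_0(m)\ge m-O(1)$. At every generic level,*
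$$\log^*n_0(m)=m+O(1).$$

Above the critical size, the worst-case risk behaves as though $h$ points had been deleted from the grid.

**Theorem 3 (Effective grid size).** *Let $\alpha$ be generic. Let $m$ and $\gamma$ vary with $n$ so that $m-h\to\infty$ and $\log m=o(n)$. Then*
$$\mathcal E_A(m,n)=(1+o(1))\sqrt{\frac{2\alpha(1-\alpha)\log(m-h)}{n}}.\tag{3.6}$$

For $m\ge2h$, this is asymptotic to $2\sigma D(m,n)$, and the upper bound is a routine Chernoff estimate. The additional content of (3.6) is that it holds however slowly $m-h$ grows.

**Remark 1.** Every law used in our lower bounds has $R_1\ge\dots\ge R_m$. Monotonicity of the population risk therefore does not improve them. For the same reason, they apply to every selector, randomized or not, that never chooses a later point than CRC. Some restriction on the selector is needed, because always choosing $\lambda_m$ is valid.

## 4. Real-Valued Losses under a Variance Condition

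For unrestricted real-valued losses, a single point with constant loss just below $\alpha$ can replace the whole staircase. A variance condition excludes this, along with the cancellations of Section 3.2.

Fix $0<v\le\sigma^2/2$. Call a law on $[0,1]^m$ *non-degenerate* if
$$\operatorname{Var}\Big(\sum_jw_jL_1(\lambda_j)\Big)\ge v\sum_jw_j^2\tag{4.1}$$
for all nonnegative $w$ supported on $\{j<m:|R_j-\alpha|\le v\}$. Binary losses with nonnegative correlations across the grid satisfy (4.1), since $R_j(1-R_j)\ge\sigma^2-v\ge v$ on this set. Let $\mathcal E^{v}(m,n)$ be the worst-case excess over non-degenerate laws satisfying (1.2).

**Proposition 1 (Non-degenerate losses).** *The following hold for every $\alpha\in(0,1)$.*

*(i) There is $C=C(\alpha,v)$ such that $\mathcal E^v(m,n)\le0$ when $m\le h-C$, while $\mathcal E^v(m,n)>0$ when $m\ge h+C$ and $n\ge N_\alpha$.*

*(ii) For fixed $m\ge2$ and $\gamma>0$, formula (3.5) holds for $\mathcal E^v$, with $v$ as in (4.1).*

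*(iii) If $m-h\to\infty$ and $\log m=o(n)$, formula (3.6) holds for $\mathcal E^v$.*

## 5. Examples

Take binary losses, zero terminal loss, and $\alpha=1/d$ for an integer $d\ge3$. The $d$ unit vectors form a game of value $1/d$. Conversely, if $S\subseteq\{0,1\}^k$ has positive value, then each coordinate equals one on some element of $S$. Mixing $k$ such elements uniformly gives $\operatorname{val}(S)\ge1/k$. Hence $1/d\in\mathcal V_k$ exactly when $k\ge d$. By Theorem 2, $n_0(m)$ is finite exactly when $m\le d$.

For $\alpha=0.05$ we obtain the following.

- With $m=21$, CRC is invalid for some law at every sufficiently large $n$.
- With $m=20$, CRC is valid for all laws at every sufficiently large $n$. Its worst-case risk is $0.05-(1+o(1))\sqrt{0.0475\,\log^{(19)}(n)/n}$.
- With $m=20$, CRC is nevertheless invalid for some law whenever $10^8\le n\le T_{11}$. For comparison, $T_4$ already exceeds $10^{10^6}$.

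To verify the last claim, note that $h\le11$. The block $\mathsf S_0$ then leaves room for $r\ge8$ unsafe points, for which we take $\delta=\sigma/(4\sqrt n)$. Since $1/(\sigma\sqrt n)<0.0005$, the Berry–Esseen theorem gives $q\ge\Phi(-0.2505)-0.0005>0.4$. By (3.3),
$$\sqrt n\,(\mathbb E[R_J]-\alpha)\ge\sigma/4-0.6^8(\sigma/4+2)>0.019.$$

## 6. Conclusion

Outside the exceptional levels, a strictly safe terminal point eventually removes the excess term in (1.1) for all finite-valued losses, however non-monotone. The sample size needed is a tower in the grid size. The logarithmic requirement seen in the standard counterexample therefore has no distribution-free analogue. For grids and samples of practical size, a correction of the order proposed by Aldirawi et al. (2026) remains necessary even when the terminal loss is zero.

Our results concern i.i.d. data. We have not optimized the additive constants in Theorem 1, and Theorem 2 does not cover the exceptional levels when $m\le3$.

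---

# Supplementary Material

## A. Lemmas

We use the following classical moderate deviation estimate. For each $n$, let $\bar\xi_n$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu_n$ and variance $v_n$, where $\liminf v_n>0$. If $z_n\to\infty$ and $z_n=o(\sqrt n)$, then for either sign
$$\log\mathbb P\{\pm\sqrt n(\bar\xi_n-\mu_n)\ge z_n\}=-(1+o(1))\frac{z_n^2}{2v_n}.\tag{A.1}$$
The upper bound is Bernstein's inequality, and the lower bound is Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1).

All laws below satisfy (1.2). An unsafe point is then non-terminal, so it is selected only if it is feasible. If there are $r$ unsafe points, Hoeffding's inequality gives
$$\mathbb E[(x_J)_-]\le\sum_{j:x_j<0}|x_j|e^{-2x_j^2}\le r.\tag{A.2}$$

**Lemma S1 (Exact cancellation).** *If $\nu\in\mathcal V_k$, there are a random vector $Z\in A^k$ and a probability vector $w$ such that $\mathbb E Z_j=\nu$ for every $j$ and $w\cdot Z=\nu$ almost surely.*

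*Proof.* Take $Q$ and $w$ optimal in (3.4), and let $Z\sim Q$. Then $\mathbb EZ_j\ge\nu$ for every $j$, and $w\cdot Z\le\nu$ almost surely. Thus $\nu\le\mathbb E[w\cdot Z]\le\nu$. It follows that $w\cdot Z=\nu$ almost surely and that $\mathbb EZ_j=\nu$ whenever $w_j>0$. Replace each coordinate of weight zero by a copy of a coordinate of positive weight. ∎

For $I\subseteq\{1,\dots,m-1\}$, let $P_I$ be the marginal law of the losses at the points of $I$. We say that $P$ has *lifting constants* $\epsilon_k\in[0,1]$ if the following holds whenever $\epsilon_k>0$. For every such $I$ of size $k$ with $\min_{j\in I}R_j\ge\alpha-\epsilon_k$, there is a law $Q\ll P_I$ with $dQ/dP_I\le1/\epsilon_k$ under which all $k$ means are at least $\alpha+\epsilon_k$.

**Lemma S2 (Lifting).** *Every law on $A^m$ has lifting constants $\epsilon_k=\eta_k/(3|A|^k)$. Every non-degenerate law has lifting constants $\epsilon_k=v^2/(2k)$.*

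*Proof.* Let $Z\sim P_I$. In the first case, let $S$ be the set of atoms of $P_I$ with mass at least $\epsilon_k$. Then $P_I(S^c)\le\eta_k/3$, so for each $j\in I$,
$$\mathbb E[Z_j\mid Z\in S]\ge R_j-\eta_k/3>\alpha-\eta_k.$$
Hence $\operatorname{val}(S)>\alpha-\eta_k$. Since $\operatorname{val}(S)\in\mathcal V_k$, this forces $\operatorname{val}(S)\ge\alpha+\eta_k$. An optimal law $Q$ on $S$ has the required means, and its density is at most $1/\epsilon_k$.

In the second case, let $I_0=\{j\in I:R_j\le\alpha+v\}$. If $I_0$ is empty, take $Q=P_I$. Otherwise let $W$ be a convex combination of $(Z_j)_{j\in I_0}$ with least variance. First-order optimality and (4.1) give
$$\operatorname{Cov}(Z_j,W)\ge\operatorname{Var}(W)\ge v/k,\qquad j\in I_0.$$
Set $dQ/dP_I=1+v(W-\mathbb EW)\in[0,2]$. This changes the mean of $Z_j$ by $v\operatorname{Cov}(Z_j,W)$. Means on $I_0$ rise by at least $2\epsilon_k$. The other means exceed $\alpha+v$ and fall by at most $v/4$. ∎

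In the next three lemmas, $P$ has lifting constants $\epsilon_k$.

**Lemma S3 (Simultaneous infeasibility).** *Let $I$ consist of $k$ non-terminal points with slacks at most $u$, where $u\ge1$. If $\epsilon_k>0$ and $\sqrt n\ge2ku/\epsilon_k$, then*
$$\mathbb P(\text{no point of }I\text{ is feasible})\ge\exp(-5k^2u^2/\epsilon_k^3).$$

*Proof.* On $I$ we have $R_j\ge\alpha-u/\sqrt n\ge\alpha-\epsilon_k$, so a lifting law $Q$ exists. Put
$$\theta=\frac{2ku}{\epsilon_k\sqrt n}\le1,\qquad P'=(1-\theta)P_I+\theta Q.$$
Under $P'$, every mean is at least $\alpha-u/\sqrt n+\theta\epsilon_k\ge\alpha+k/\sqrt n$.

Let $F$ be the event in the statement. Chebyshev's inequality and a union bound give $(P')^{\otimes n}(F)\ge1-k/(4k^2)\ge3/4$. Moreover,
$$\mathbb E_{P_I}[(dP'/dP_I)^2]=1+\theta^2\big(\mathbb E_{P_I}[(dQ/dP_I)^2]-1\big)\le1+\theta^2/\epsilon_k.$$
By Cauchy–Schwarz,
$$\frac9{16}\le\mathbb P(F)\exp(n\theta^2/\epsilon_k)=\mathbb P(F)\exp(4k^2u^2/\epsilon_k^3).$$
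The claim follows because $9/16>e^{-1}$. ∎

Let $y_1\le\dots\le y_m$ be the slacks in increasing order, and put $u_k=\max\{y_k,1\}$.

**Lemma S4 (Growth of the slacks).** *Let $\Gamma\ge\max\{1,\mathbb E[(x_J)_+]\}$. If $y_k<\gamma\sqrt n$ and $\epsilon_k>0$, then*
$$u_{k+1}\le\Gamma\exp(5k^2u_k^2/\epsilon_k^3).$$

*Proof.* Let $I$ consist of $k$ points with the smallest slacks. They are non-terminal, since $x_m\ge\gamma\sqrt n$. If $\sqrt n<2ku_k/\epsilon_k$, the claim follows from $u_{k+1}\le\sqrt n$.

Otherwise Lemma S3 applies with $u=u_k$. When no point of $I$ is feasible, $J\notin I$ and so $x_J\ge y_{k+1}$. Therefore $(y_{k+1})_+\exp(-5k^2u_k^2/\epsilon_k^3)\le\Gamma$. ∎

**Lemma S5 (Number of points needed for failure).** *Put $t_k=\log^*(576k^4/\epsilon_k^6)$. Suppose that $\mathbb E[R_J]>\alpha$, and let $r$ be the number of unsafe points. Then there is $k$ with $1\le r\le k\le m-1$ such that*
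$$m\ge k+h-t_k.$$

*Proof.* Let $b$ be the number of slacks below $\gamma\sqrt n$, so that $1\le r\le b\le m-1$. We may assume that $\epsilon_k>0$ for $r\le k\le b$, since otherwise $t_k=\infty$ for one such $k$.

By assumption and (A.2), $\mathbb E[(x_J)_+]<\mathbb E[(x_J)_-]\le r$. For $r\le k\le b$, Lemma S4 with $\Gamma=r\le e^k$ gives
$$u_{k+1}^4\le\exp(24k^2\epsilon_k^{-3}u_k^2)\le\exp\big(\max\{576k^4\epsilon_k^{-6},\,u_k^4\}\big).$$
Hence
$$\log^*(u_{k+1}^4)\le1+\max\{t_k,\log^*(u_k^4)\}.$$
We have $u_r=1$ and $u_{b+1}^4\ge n\gamma^2$. Iterating from $k=r$ to $k=b$ yields
$$h\le\max_{r\le k\le b}(b+1-k+t_k).$$
Since $b+1\le m$, the lemma follows. ∎

## B. Proofs

### B.1 Proof of Theorem 1

**Part (i).** Let $\epsilon_k=\eta_k/(3|A|^k)$ and $c=\log^*|A|+2$. We first show that
$$t_k\le\max\{s_k,\log^*k\}+c.\tag{B.1}$$
Assume $\eta_k>0$, and set $t=\max\{s_k,\log^*k\}+\log^*|A|$. Since $\eta_k\le1/2$ and $|A|\ge2$, we have $t\ge2$. Thus $T=T_t$ exceeds $15$ and bounds each of $k$, $|A|$ and $1/\eta_k$. Consequently,
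$$\log(576k^4\epsilon_k^{-6})\le13+10\log T+6T\log T\le e^T,$$
which gives $t_k\le t+2$ and proves (B.1).

Suppose that some law has $\mathbb E[R_J]>\alpha$, and take $k$ from Lemma S5. If $s_k\ge\log^*k$, then (B.1) and $m\ge k$ give
$$m\ge k+(h-s_k)_+-c\ge\kappa-c.$$
Otherwise, $\log^*k\le k-1$ gives $m\ge h+1-c\ge\kappa-c$. Both conclusions contradict $m\le\kappa-c-1$.

**Part (ii).** Let $n\ge12$.

*Step 1: A block of at most $\kappa+2$ points with expected slack at most $13$.* If $h=0$, the terminal point alone suffices. Otherwise $p=\alpha-n^{-1/2}>\alpha-\gamma\ge0$.

Let $k$ attain the minimum defining $\kappa$, and choose $\nu\in\mathcal V_k$ with $|\nu-\alpha|=\eta_k$. Take $Z$ and $w$ from Lemma S1. Using an independent coin, modify $Z$ as follows.

- If $\nu\ge p$, replace $Z$ by the zero vector with probability $(\nu-p)/\nu$.
- If $\nu<p$, replace $Z$ by the all-ones vector with probability $(p-\nu)/(1-\nu)$.

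Every coordinate now has mean $p$, and hence slack $1$. Also,
$$\operatorname{Var}(w\cdot Z)\le|\nu-p|\le\eta_k+n^{-1/2}.$$
If none of these $k$ points is feasible, the sample mean of $w\cdot Z$ exceeds $\alpha-1/n\ge p+1/(2\sqrt n)$. By Chebyshev's inequality, this has probability at most $4(\eta_k+n^{-1/2})$.

Follow these points by an independent staircase $\mathsf S_i$ with $i=\min\{s_k-1,h\}$. Its expected slack $K'$ is at most $\sqrt n$. Since $\eta_kT_i\le1$, inequality (3.2) also gives $\eta_kK'\le2$. The combined block therefore has expected slack at most
$$1+4(\eta_k+n^{-1/2})K'\le13.$$
It has $k+(h-s_k+1)_++1\le\kappa+2$ points.

*Step 2: Adding unsafe points.* Fill the remaining $r\ge m-\kappa-2$ positions as in (3.3), with
$$\delta=a\min\left\{1,\sqrt{\log(r)/n}\right\},\qquad a=\tfrac12\min\{1-\alpha,\sigma\}.$$
Aldirawi et al. (2026, proof of Proposition 1) show that, for $n\ge N_\alpha$ and $0<\delta\le(1-\alpha)/2$,
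$$q\ge\tfrac1{16}\exp(-2n\delta^2/\sigma^2).$$
Here this gives $q\ge1/(16\sqrt r)$. For $r\ge3$ we also have $\delta\ge a/\sqrt n$. Hence (3.3) yields
$$\mathbb E[R_J]-\alpha\ge\delta\left\{1-e^{-\sqrt r/16}(1+13/a)\right\}.$$
If $C_\alpha$ is large enough, the right side is at least $\delta/2$ and $\log r\ge\frac12\log(m-\kappa)$. ∎

### B.2 Proof of Theorem 2

Write $g_i=\log^{(i)}n$, with $g_0=n$.

**Part (i), construction.** Fix $\zeta>0$. For $j<m$, take independent coordinates with values in $\{a_-,a_+\}$ and slacks
$$x_j=(1+\zeta)\sqrt{v\,g_{m-j}}.$$
This is possible for large $n$, and their variances tend to $v$. Let the terminal coordinate be Bernoulli$(\alpha-\gamma)$, so that $x_m=\gamma\sqrt{g_0}$.

For $j<m$, estimate (A.1) gives
$$\mathbb P(j\text{ is infeasible})\le g_{m-j-1}^{-(1+\zeta)^2/2+o(1)},$$
while $x_{j+1}=O(g_{m-j-1}^{1/2})$. Therefore
$$\mathbb E[x_J]\le x_1+\sum_{j<m}x_{j+1}\,\mathbb P(j\text{ is infeasible})=(1+\zeta)\sqrt{v\,g_{m-1}}+o(1).$$

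**Part (i), converse.** Fix $\zeta\in(0,1/2)$. Suppose that, along an infinite sequence of $n$, there are laws with
$$\mathbb E[x_J]\le(1-2\zeta)\sqrt{v\,g_{m-1}}.$$
By (A.2), for large $n$ in this sequence,
$$\mathbb E[(x_J)_+]\le\Gamma:=(1-\zeta)\sqrt{v\,g_{m-1}}.$$
Let $j$ be a point of smallest slack. Then $y_1\le\Gamma<\gamma\sqrt n$, so $j$ is non-terminal. We claim that
$$\mathbb P(j\text{ is infeasible})\ge g_{m-2}^{-(1-\zeta)^2/2+o(1)}.\tag{B.2}$$

If $y_1\le-1$, Hoeffding's inequality bounds this probability below by $1-e^{-2}$. Otherwise $|R_j-\alpha|\le\Gamma/\sqrt n\to0$. Every $z\in A$ satisfies $(z-a_-)(z-a_+)\ge0$, so
$$\operatorname{Var}(L_1(\lambda_j))\ge(R_j-a_-)(a_+-R_j)=v+o(1).$$
The point $j$ is infeasible whenever $\sqrt n(\hat R_j-R_j)\ge\Gamma$. Thus (A.1) proves (B.2).

When $j$ is infeasible, $x_J\ge y_2$. Hence
$$u_2\le\Gamma\,g_{m-2}^{(1-\zeta)^2/2+o(1)},\qquad\text{so}\qquad u_2^2=o(g_{m-2}).$$

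Suppose now that $u_k^2=o(g_{m-k})$ for some $2\le k\le m-1$. Then $y_k<\gamma\sqrt n$ for large $n$. Also, $\epsilon_k$ is a positive constant, because $\alpha\notin\mathcal V_{m-1}\supseteq\mathcal V_k$. Lemma S4 gives
$$u_{k+1}\le\Gamma\exp\{o(g_{m-k})\}=g_{m-k-1}^{o(1)},$$
and so $u_{k+1}^2=o(g_{m-k-1})$. By induction, $u_m^2=o(n)$. This contradicts $u_m\ge x_m\ge\gamma\sqrt n$. Letting $\zeta\to0$ in both halves proves (3.5).

**Part (ii).** The upper bound follows from (A.2). For the lower bound, we first find $Z\in A^{m-1}$ and a probability vector $w$ such that
$$\mathbb EZ_j=\alpha\ \text{ for all }j,\qquad w\cdot Z=\alpha\ \text{ a.s.},\qquad w_1\le\tfrac13,\qquad\operatorname{Var}(Z_1)>0.$$
If $\alpha\in\mathcal V_{m-2}$, apply Lemma S1 with $k=m-2$ and prepend a Bernoulli$(\alpha)$ coordinate of weight zero. Otherwise apply it with $k=m-1\ge3$ and put a coordinate of least weight first. In this case $\alpha\notin A$, so that coordinate is not constant.

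Choose $\zeta>0$ with $\Phi\big(-3\zeta/\sqrt{\operatorname{Var}(Z_1)}\big)=0.45$. Using independent coins, replace $Z_1$ by $1$ with probability $3\zeta/\{(1-\alpha)\sqrt n\}$, and replace each other coordinate by $0$ with probability $2\zeta/(\alpha\sqrt n)$. Append a Bernoulli$(\alpha-\gamma)$ terminal coordinate. The slacks are then
$$x_1=-3\zeta,\qquad x_2=\dots=x_{m-1}=2\zeta,\qquad x_m=\gamma\sqrt n.$$

After the modification, $W=w\cdot Z$ has mean
$$\alpha+\frac{\zeta(5w_1-2)}{\sqrt n}\le\alpha-\frac{\zeta}{3\sqrt n}.$$
It equals $\alpha$ except with probability $O(n^{-1/2})$, so $\operatorname{Var}(W)=O(n^{-1/2})$. If $J=m$, the sample mean of $W$ exceeds $\alpha-1/n$, which for large $n$ is at least $\mathbb EW+\zeta/(4\sqrt n)$. Bernstein's inequality therefore gives $\mathbb P(J=m)\le e^{-c\sqrt n}$ for some $c>0$.

By the central limit theorem for triangular arrays, $\mathbb P(J=1)\to0.45$. Consequently,
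$$\sqrt n\,(\mathbb E[R_J]-\alpha)\longrightarrow0.45\cdot3\zeta-0.55\cdot2\zeta=\zeta/4>0.\qquad∎$$

### B.3 Proof of Corollary 1

The first assertion follows from Theorem 2.

Fix an integer $C\ge C_\alpha+1$ and take $n=\lfloor T_{m-C}\rfloor$. For large $m$ we have $n\ge N_\alpha$ and $\kappa\le h+1\le m-C_\alpha$. Theorem 1(ii) then gives $n_0(m)>T_{m-C}$.

At a generic level, $\kappa\ge h-O(1)$. By Theorem 1(i), there is an integer $C'$ such that $\mathcal E_A(m,n)\le0$ whenever $n\gamma^2>T_{m+C'}$. Thus $n_0(m)\le T_{m+C'}/\gamma^2+1$. ∎

### B.4 Proof of Theorem 3

Put $M=m-h$ and $\delta_0=\sqrt{2\sigma^2\log(M)/n}$. Then $\delta_0\to0$ and $\sqrt n\,\delta_0\to\infty$. Fix $\zeta\in(0,1)$.

**Lower bound.** Apply (3.3) to the block $\mathsf S_0$ with $r=M-1$ and $\delta=(1-\zeta)\delta_0$. By (A.1), $q=M^{-(1-\zeta)^2+o(1)}$, so $(1-q)^r\to0$. The excess is therefore at least $(1-\zeta-o(1))\delta_0$.

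**Upper bound.** Consider a law with positive excess and $r$ unsafe points. Genericity and (B.1) give $t_k\le\log^*k+O(1)\le k/2+O(1)$. By Lemma S5, $M\ge r/2-O(1)$, so $r\le3M$ for large $n$.

By Theorem 1 of Hoeffding (1963), a point of risk $\alpha+z>\alpha$ is feasible with probability at most $e^{-nf(z)}$, where
$$f(z)=\alpha\log\frac{\alpha}{\alpha+z}+(1-\alpha)\log\frac{1-\alpha}{1-\alpha-z}.$$
This function is convex, with $f(0)=0$ and $f(z)\sim z^2/(2\sigma^2)$ as $z\to0$.

Let $\delta=(1+\zeta)\delta_0$. For large $n$ we have $nf(\delta)\ge(1+\zeta)\log M\ge1$. Hence, for every $z\ge\delta$,
$$ze^{-nf(z)}\le ze^{-nf(\delta)z/\delta}\le\delta M^{-1-\zeta}.$$
Summing over the points whose risk exceeds $\alpha+\delta$ gives
$$\mathbb E[R_J]-\alpha\le\delta(1+3M^{-\zeta}).$$
Letting $\zeta\to0$ proves (3.6). ∎

### B.5 Proof of Proposition 1

By Lemma S2 we may take $\epsilon_k=v^2/(2k)$. These constants are positive and give $t_k\le\log^*k+O_v(1)$.

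For (i), Lemma S5 shows that positive excess requires $m\ge h-O_v(1)$. For the other direction, apply Step 2 of Section B.1 to the block $\mathsf S_0$. The resulting law has independent Bernoulli coordinates and is therefore non-degenerate.

For (ii), use the construction of Section B.2 with the same risks and with non-terminal coordinates
$$R_j+\sqrt{\frac{v}{R_j(1-R_j)}}\,(\xi_j-R_j),$$
where the $\xi_j\sim\mathrm{Bernoulli}(R_j)$ are independent. For large $n$ these lie in $[0,1]$, and they have variance $v$, so (4.1) holds. In the converse, (4.1) supplies the variance bound needed for (B.2). The rest of the argument is unchanged.

For (iii), the lower bound in Section B.4 uses independent Bernoulli coordinates. The upper bound uses the class of laws only through the inequality $t_k\le k/2+O(1)$, which holds here. ∎
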